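# The Cost of Memory in the Limited Memory BFGS Projection Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the speed of the limited memory BFGS projection method of Zhou and Li, run with the $m$ most recent pairs, depends on $m$. For Lipschitz continuous, strongly monotone equations, $O(m^{3/2}\log(1/\Delta))$ iterations give relative error $\Delta\le 1/2$, with a constant independent of $m$ and of the dimension. The exponent $3/2$ cannot be lowered. For any fixed parameters of the method, all large $m$ and all $\Delta\le m^{-C}$, we construct an equation in dimension $O(\sqrt m\log(1/\Delta))$ that needs $\Omega(m^{3/2}\log(1/\Delta))$ iterations. Its Lipschitz and monotonicity constants do not depend on $m$, and their ratio can be arbitrarily close to one.

## 1. Introduction

This paper is concerned with the speed of a quasi-Newton method for the system

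$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ satisfies, for all $x,y$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \langle F(x)-F(y),x-y\rangle\ge\mu_0\|x-y\|^2 .\tag{1.2}$$

Here $\mu_0\ge0$, so $F$ is monotone. It is called strongly monotone if $\mu_0>0$.

Solodov and Svaiter [13] globalized Newton's method for (1.1) by projecting each iterate onto a separating hyperplane. Zhou and Li [15] replaced the Newton direction with a limited memory BFGS (L-BFGS) direction [9, 12], safeguarded by the cautious rule of Li and Fukushima [8]. They proved global convergence for every memory size $m$ and gave no rate. Later projection methods use scaled memoryless BFGS directions [14] or spectral gradient directions, for which linear rates are known [10]. Jiang and Mokhtari [5] obtained nonasymptotic rates for a different quasi-Newton method, whose matrices are produced by online learning. In minimization, Asl and Overton [1] showed that scaled memoryless BFGS can fail on a nonsmooth function, and Ding et al. [4] gave matching complexity bounds for full BFGS on smooth convex functions.

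The proof in [15] rests on uniform bounds for the L-BFGS matrices and their inverses. The usual bounds of this kind grow exponentially with $m$; see [9] and, for a recent explicit version, [7]. Any rate derived from them deteriorates exponentially as pairs are added. One may ask whether this loss is real, or whether the convergence theorem of [15] holds at a rate uniform in $m$. We know of no earlier polynomial upper bound in $m$ for this method, and of no lower bound that grows with $m$.

We show that for strongly monotone equations the worst-case loss has order exactly $m^{3/2}$. The upper bound uses a feature of the projection step: a short step is nearly parallel to the residual. The lower bound uses the deletion of old pairs, which can expose a large eigenvalue that those pairs were suppressing. As in [2, 3], we first prescribe the iterates and then interpolate. The use of fresh coordinates is familiar from [11].

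Section 2 recalls the method. Section 3 proves the upper bound, together with a residual bound for $\mu_0=0$. Section 4 constructs the matching examples.

## 2. Algorithm

Write $g_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $l\le k$, define $H_{l,k}$ by $H_{l,l}=I$ and

$$H_{l,k+1}=\begin{cases}V_k^TH_{l,k}V_k+\dfrac{s_ks_k^T}{y_k^Ts_k},& y_k^Ts_k\ge\varepsilon\|s_k\|^2,\\[2mm] H_{l,k},&\text{otherwise,}\end{cases}\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}.\tag{2.1}$$

Put $H_k=H_{(k-m)_+,k}$, where $a_+=\max\{a,0\}$.

**Algorithm 1** ([15, Algorithm 2]).

*Step 0.* Choose $x_0$, an integer $m\ge1$, $\beta,\sigma\in(0,1)$ and $\varepsilon>0$. Set $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise put $d_k=-H_kg_k$.

*Step 2.* Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2.\tag{2.2}$$

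*Step 3.* Put $\nu_k=F(z_k)/\|F(z_k)\|$ and $x_{k+1}=x_k-\langle\nu_k,x_k-z_k\rangle\nu_k$. Increase $k$ by one and return to Step 1.

**Remarks.**

(i) In [15] the stored pairs may be selected freely. All our results concern the standard selection above, which uses the last $m$ iterations.

(ii) We write $\hat v=v/\|v\|$ and

$$u_k=\hat d_k,\qquad \theta_k=-\langle\hat g_k,u_k\rangle,\qquad t_k=\|z_k-x_k\|,\qquad \tau_k=\|s_k\|/\|g_k\|.$$

Then $s_k=-\|s_k\|\nu_k$ and

$$\|s_k\|=-t_k\langle F(z_k),u_k\rangle/\|F(z_k)\|.\tag{2.3}$$

(iii) Let $\|v\|_{l,k}=(v^TH_{l,k}v)^{1/2}$ and

$$\lambda_{l,k}=\max\{\|v\|_{l,k}:\ v\perp\nu_k,\ \|v\|\le1\}.$$

The matrix $V_k$ is an oblique projection onto $\nu_k^\perp$. Hence, whether or not the update is skipped,

$$\|v\|_{l,k+1}=\|v\|_{l,k}\qquad\text{for }v\perp\nu_k.\tag{2.4}$$

## 3. Convergence Rate

In this section $F$ satisfies (1.2), and $c,C$ denote positive constants depending only on $L,\beta,\sigma,\varepsilon$. We consider only iterations before termination. Put $h_k=\max\{1,\|H_k\|\}^{1/2}$.

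**Lemma 3.1.** *We have*

$$t_k^2\le C\tau_k\|g_k\|^2,\qquad \|\nu_k-\hat g_k\|+\|\nu_k-\hat g_{k+1}\|\le C\sqrt{\tau_k},\qquad \hat g_k^TH_k\hat g_k\le C\tau_kh_k^2.$$

*Proof.* By (2.2) and monotonicity, $\sigma t_k\le-\langle F(z_k),u_k\rangle\le\theta_k\|g_k\|$. Thus $\|s_k\|\le t_k\le\|g_k\|/\sigma$ and $\|F(z_k)\|\le C\|g_k\|$. Now (2.3) gives the first inequality. The second follows from $\|\nu_k-\hat g_k\|\le2Lt_k/\|g_k\|$, $\|\hat g_{k+1}-\hat g_k\|\le2L\tau_k$ and $\tau_k\le1/\sigma$.

Let $q=\hat g_k^TH_k\hat g_k=\theta_k\|d_k\|/\|g_k\|$. If $\alpha_k<1$, the rejection of $\alpha_k/\beta$ gives $t_k\ge\beta\theta_k\|g_k\|/(L+\sigma)$. So if $\alpha_k<1$ or $t_k\ge\theta_k\|g_k\|/(2L)$, then

$$\tau_k\ge c\theta_k^2=cq^2/\|H_k\hat g_k\|^2\ge cq/\|H_k\|.$$

In the remaining case, $t_k=\|d_k\|$ and $-\langle F(z_k),u_k\rangle\ge\theta_k\|g_k\|/2$. Then (2.3) gives $\tau_k\ge cq$. ∎

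**Lemma 3.2.** *If $(k-m)_+\le l\le k$, then $H_{l,k}\preceq CmH_k$. In particular, $\tau_k\ge c/(mh_k^2)$.*

*Proof.* By the BFGS formula for the inverses of the matrices (2.1), one update increases the norm of the inverse by at most $\|y_j\|^2/y_j^Ts_j\le L^2/\varepsilon$. Hence

$$H_{l,l}=I\preceq(1+mL^2/\varepsilon)H_{(k-m)_+,l}.$$

Applying the updates $l,\dots,k-1$ to both matrices preserves this inequality, because the factor is at least one. For the last assertion, take $l=k$ and use Lemma 3.1. ∎

**Lemma 3.3.** *There is a constant $C_1\ge1$ such that, with $\tau_{-1}=0$ and $\gamma_j=C_1\sqrt m(\tau_{j-1}+\tau_j)$,*

$$h_k\le C_1+\sum_{j=(k-m)_+}^{k-1}\gamma_jh_j.$$

*Proof.* Let $l=(k-m)_+<j<k$ and $\varphi^2=\tau_{j-1}+\tau_j$. We claim that

$$\lambda_{l,j}\le\lambda_{l,j-1}+C\sqrt m\,\varphi^2h_j.\tag{3.1}$$

Lemmas 3.1 and 3.2 and (2.4) give

$$\max\{\lambda_{l,j-1},\lambda_{l,j}\}\le\|H_{l,j}\|^{1/2}\le C\sqrt m\,h_j,\qquad \|\hat g_j\|_{l,j}\le C\sqrt m\,\varphi h_j.\tag{3.2}$$

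So (3.1) is immediate unless $\varphi$ is below a small constant. In that case $\langle\hat g_j,\nu_{j-1}\rangle\ge1/2$. Write a unit vector $v\perp\nu_j$ as $v=v'+b\hat g_j$ with $v'\perp\nu_{j-1}$. By Lemma 3.1, $|b|\le C\varphi$ and $|\langle v,\hat g_j\rangle|\le C\varphi$. Therefore $\|v'\|\le1+C\varphi^2$, and (2.4) yields

$$\|v\|_{l,j}\le(1+C\varphi^2)\lambda_{l,j-1}+C\varphi\|\hat g_j\|_{l,j}.$$

With (3.2), this proves (3.1).

If all the updates $l,\dots,k-1$ are skipped, then $h_k=1$. Otherwise let $j$ be the last one performed. Since $V_j$ maps into $\nu_j^\perp$ and $\|V_j\|\le1+L/\varepsilon$, we have $\|H_k\|\le C\lambda_{l,j}^2+1/\varepsilon$. It remains to sum (3.1), starting from $\lambda_{l,l}\le1$. ∎

**Lemma 3.4.** *We have $\sum_{j<k}\tau_j\ge c\lfloor k/m\rfloor/\sqrt m$.*

*Proof.* Let $M_i$ be the maximum of $h_j$, and $\Gamma_i$ the sum of $\gamma_j$, over $im\le j<(i+1)m$. Put $M_{-1}=1$ and $\Gamma_{-1}=0$. Lemma 3.3 with the discrete Gronwall inequality, and Lemma 3.2, give respectively

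$$M_i\le(C_1+\Gamma_{i-1}M_{i-1})e^{\Gamma_i},\qquad \Gamma_i\ge c/M_i^2.$$

Let $E_i=\Gamma_{i-1}+\Gamma_i$. By the second inequality, there is $c_1\in(0,1/8]$ such that $E_i\le c_1$ implies $M_i\ge4C_1$. In that case the first inequality gives $M_i\le M_i/2+M_{i-1}/4$, so $M_i\le M_{i-1}/2$. If $E_i>c_1$, we still have $M_i\le C_1e^{E_i}M_{i-1}$. In both cases

$$\log(M_i/M_{i-1})\le CE_i-\log2.$$

Sum over $0\le i<\lfloor k/m\rfloor$, and use $M_i\ge1$ and $\sum_iE_i\le C\sqrt m\sum_{j<k}\tau_j$. ∎

**Theorem 3.5.** *Let $F$ satisfy (1.2), let $F(\bar x)=0$, and let $\{x_k\}$ be generated by Algorithm 1. Then*

$$\min_{j<k}\|F(x_j)\|\le Cm^{3/2}k^{-1/2}\|x_0-\bar x\|\qquad(k\ge m).\tag{3.3}$$

*If $\mu_0>0$, there is $c'>0$, depending only on $\mu_0,L,\beta,\sigma,\varepsilon$, such that*

$$\|x_k-\bar x\|\le\exp\big(-c'\lfloor k/m\rfloor/\sqrt m\big)\|x_0-\bar x\|.\tag{3.4}$$

*Proof.* Put $r_k=\|x_k-\bar x\|$. Step 3 and (1.2) give

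$$r_k^2-r_{k+1}^2=\|s_k\|^2+2\|s_k\|\langle\nu_k,z_k-\bar x\rangle\ge\|s_k\|^2+\frac{2\mu_0}{L}\|s_k\|\,\|z_k-\bar x\|.\tag{3.5}$$

Hence $\sum_j\tau_j^2\|g_j\|^2\le r_0^2$. For $k\ge m$, Lemma 3.4 and the Cauchy–Schwarz inequality give $\sum_{j<k}\tau_j^2\ge ck/m^3$. This proves (3.3).

Now let $\mu_0>0$. If $t_k\le r_k/2$, the last term of (3.5) is at least $\mu_0^2\tau_kr_k^2/L$. If $t_k>r_k/2$, Lemma 3.1 gives $\|s_k\|^2=\tau_k^2\|g_k\|^2\ge c\tau_kr_k^2$. Thus $r_{k+1}^2\le(1-c''\tau_k)r_k^2$ with $c''=\min\{c,\mu_0^2/L\}$, and (3.4) follows from Lemma 3.4. ∎

## 4. Worst-Case Examples

Fix $\beta,\sigma,\varepsilon$ and $0<\delta\le(1-\beta)/4$. We construct a map $\mu(x+G(x))$, with $G$ $\delta$-Lipschitz, on which Algorithm 1 is slow.

Dividing the map by $\mu$ and multiplying the matrices by $\mu$ leaves the iterates unchanged, provided $\sigma$ and $\varepsilon$ are also divided by $\mu$. Until Theorem 4.5 we therefore work with

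$$F(x)=x+G(x),\qquad H_{l,l}=\mu I,\qquad \sigma'=\sigma/\mu\ \text{ in place of }\sigma.$$

We take $\mu\ge2\max\{1,\varepsilon\}$, so no update is skipped.

Constants in $O(\cdot)$ depend only on $\beta$, and $K=16/\beta$. We first fix $\eta>0$, small in terms of $\beta$ and $\delta$. We then fix $\mu$, large in terms of $\eta$ and the parameters. Finally, $m$ is large in terms of all other constants, and $o(1)$ refers to $m\to\infty$.

**The first step.** This step takes place in a coordinate plane. Let $\rho=(1+\beta)/2$, and take $\mu$ of the form $\rho\beta^{-i}$. With $\xi=A/\mu$, where $A$ is chosen below, prescribe

$$x_0=(1,\rho\xi),\quad g_0=(1,\xi),\quad z_0=F(z_0)=(1-\rho,0),\quad x_1=g_1=(1-\rho,\rho\xi).$$

Then $z_0=x_0+\beta^id_0$ passes the line search test for large $\mu$, and $x_1$ is the resulting projection. Moreover, $y_0^Ts_0=\|s_0\|^2$ and

$$H_1g_1=\big((1-\rho)(1-\mu\beta\xi^2/\rho^2),\ \mu\beta\xi/\rho\big)\longrightarrow(1-\rho,\ \beta A/\rho)\qquad(\mu\to\infty).$$

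We can thus choose $A$ so that $\theta_1\in[\eta/8,\eta/4]$ for all large $\mu$. Observe that

$$z_0=x_1+\theta_*\|g_1\|u,\qquad\text{where }u=(0,-1),\quad\theta_*=-\langle\hat g_1,u\rangle=\rho\xi/\|g_1\|.\tag{4.1}$$

We take $\mu$ so large that $\xi\le\eta$ and $\theta_*\le\theta_1/K$.

**The general step.** Let $k\ge1$. Suppose that $x_k$, $g_k$ and the earlier pairs are given, and that $\theta_k\le\eta$. Choose a vector $a_k$ with $\|a_k\|\le\eta$, and prescribe

$$F(x_k+tu_k)=g_k+t(u_k+a_k)\qquad\text{for }\ \tfrac12\beta\theta_k\le t/\|g_k\|\le2\theta_k.\tag{4.2}$$

The line search test holds with equality at

$$t_k^*=\theta_k\|g_k\|/(1+\sigma'+\langle a_k,u_k\rangle).$$

We have $\|d_k\|\ge\langle\hat g_k,\nu_{k-1}\rangle^2\|g_k\|\ge\|g_k\|/2>t_k^*$. Let $t_k$ be the largest number $\beta^i\|d_k\|$ not exceeding $t_k^*$. It lies in the range (4.2), and it determines $z_k$, $\nu_k$ and $x_{k+1}$.

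Next choose $w_k\perp\nu_k$ with $\|w_k\|\le\eta$, and prescribe

$$F(x_{k+1})=g_{k+1}=g_k-\|s_k\|b_k,\qquad b_k=\frac{g_k}{\langle g_k,\nu_k\rangle}-w_k.\tag{4.3}$$

Since $\langle b_k,\nu_k\rangle=1$, we have

$$V_k=I-b_k\nu_k^T,\qquad H_{l,k+1}=V_k^TH_{l,k}V_k+\nu_k\nu_k^T.\tag{4.4}$$

Directly from (2.3), (4.2) and (4.3),

$$\begin{gathered}\nu_k-\hat g_k=O(\theta_k),\qquad b_k=\nu_k-w_k+O(\theta_k),\\ \hat g_{k+1}-\hat g_k=O(\tau_k\|w_k\|),\qquad \sigma'\beta^2\theta_k^2/8\le\tau_k\le4\theta_k^2.\end{gathered}\tag{4.5}$$

We use Kirszbraun's theorem [6]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same Lipschitz constant.

**Lemma 4.1.** *Let steps $1,\dots,N$ be constructed as above, with $a_1=0$. Suppose that*

*(i) any two of $\theta_*,\theta_1,\dots,\theta_N$ are equal or differ by a factor of at least $K$;*

*(ii) $\theta_j\|a_{k+1}-a_k\|\le\eta\tau_k$ for $1\le k<j\le N$.*

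*Then the prescribed values extend to a map $F(x)=x+G(x)$ with $G$ $\delta$-Lipschitz, and Algorithm 1 generates $x_0,\dots,x_N$ on this map.*

*Proof.* Consider data points $X=x_k+tu$ and $X'=x_j+t'u'$ with $1\le k\le j$. Each is an iterate (with $t=0$ or $t'=0$), a point from (4.2), or the point (4.1). In all cases $G(X)=G(x_k)+ta_k$ and $G(X')=G(x_j)+t'a_j$. Put $S=\sum_{i=k}^{j-1}\|s_i\|$.

By (4.5), $y_i-s_i=O(\eta)\|s_i\|$ and $\|g_i\|-\|g_{i+1}\|=(1+O(\eta))\|s_i\|$. Hence

$$G(x_j)-G(x_k)=O(\eta)S,\qquad \|g_k\|-\|g_j\|=(1+O(\eta))S,$$

and consequently $\|x_j-x_k\|\ge S/2$. By (ii), $t'\|a_j-a_k\|\le2\eta S$. Also $|t-t'|\le\|X-X'\|+S$. Therefore

$$\|G(X)-G(X')\|=O(\eta)(S+\|X-X'\|).$$

We show that $S\le4\|X-X'\|$. If $S\ge\|g_k\|/4$, then $\|X-X'\|\ge S/2-4\eta\|g_k\|\ge S/4$.

Otherwise $\|g_j\|\ge\|g_k\|/2$, and $\hat g_i-\hat g_k=O(\eta)S/\|g_k\|$ for $k\le i\le j$. With $\vartheta=-\langle\hat g_k,u\rangle$ and $\vartheta'=-\langle\hat g_j,u'\rangle$, this gives

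$$\langle X-X',\hat g_k\rangle\ge S/2-|t\vartheta-t'\vartheta'|.$$

Now $|t\vartheta-t'\vartheta'|\le2\eta|t-t'|$. This is clear if $tt'=0$ or $\vartheta=\vartheta'$. In the remaining case, (i) and the ranges in (4.2) show that one of $t,t'$ is at most half the other, which gives the same bound. Thus $\|X-X'\|\ge S/2-2\eta(\|X-X'\|+S)$, and again $S\le4\|X-X'\|$.

All the points just considered satisfy $G(X)=O(\eta)$ and $\|X\|\le1/2+O(\eta)$. On the other hand, $\|G(x_0)\|\le\eta$ and $\|x_0\|\ge1$. So $G$ is well defined and $O(\eta)$-Lipschitz on the data, and it has a $\delta$-Lipschitz extension.

The extended $F$ is monotone, so $t\mapsto-\langle F(x_k+tu_k),u_k\rangle-\sigma't$ is strictly decreasing. For $k\ge1$ it vanishes at $t_k^*$, and the line search therefore returns $t_k$. For $k=0$, the trial point preceding $z_0$ is rejected, because

$$\langle F(x_0-\rho g_0/\beta),g_0\rangle\le(1-(1-\delta)\rho/\beta)\|g_0\|^2<0.\qquad∎$$

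The next lemma shows that a large eigenvalue allows us to prescribe $\theta_{k+1}$. Let $P_k$ be the orthogonal projector onto $\nu_k^\perp$, and write $\lambda_k=\lambda_{(k+1-m)_+,k}$.

**Lemma 4.2.** *Let $l=(k+1-m)_+$, and let $Z$ be a unit eigenvector of $M=P_kH_{l,k}P_k$ for its largest eigenvalue $\lambda_k^2$. Suppose that $0<\vartheta\le\eta/4$ and $w^0\perp\nu_k$ satisfy*

$$\vartheta\lambda_k\ge1/\eta,\qquad \|w^0\|\le\eta/2,\qquad \|w^0\|_{l,k}\le\eta\vartheta\lambda_k.$$

*Then there is $\zeta\in[\vartheta/2,2\vartheta]$ such that $w_k=w^0+\zeta Z$ gives $\theta_{k+1}=\vartheta$. Moreover, $P_kd_{k+1}$ is a negative multiple of $Mw_k$, and*

$$|\langle u_{k+1},v\rangle|\le2\|v\|_{l,k+1}/\lambda_k\qquad\text{for all }v.\tag{4.6}$$

*Proof.* Put $\gamma=\langle g_k,\nu_k\rangle$. Then $g_{k+1}=(\gamma-\|s_k\|)b_k+\gamma w_k$, so $V_kg_{k+1}=\gamma w_k$. By (4.4),

$$P_kd_{k+1}=-\gamma Mw_k,\qquad q:=g_{k+1}^TH_{k+1}g_{k+1}=\gamma^2w_k^TMw_k+(\gamma-\|s_k\|)^2.$$

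Let $\zeta\in[\vartheta/2,2\vartheta]$. The hypotheses and the inequality $\|Mw^0\|\le\lambda_k\|w^0\|_{l,k}$ give

$$q=(1+O(\eta))\gamma^2\zeta^2\lambda_k^2,\qquad \|P_kd_{k+1}\|=(1+O(\eta))\gamma\zeta\lambda_k^2.$$

We have $q=-\langle g_{k+1},d_{k+1}\rangle$ and $g_{k+1}=\gamma(\nu_k+O(\eta))$. It follows that $\langle\nu_k,d_{k+1}\rangle=O(\eta)\|P_kd_{k+1}\|$. Hence

$$\theta_{k+1}=\frac{q}{\|g_{k+1}\|\,\|d_{k+1}\|}=(1+O(\eta))\zeta,$$

and the intermediate value theorem supplies $\zeta$. Finally, $|\langle d_{k+1},v\rangle|\le\sqrt q\,\|v\|_{l,k+1}$ gives (4.6). ∎

We now create the first large eigenvalue. Put

$$\theta=\Theta m^{-3/4},$$

where the constant $\Theta$ is fixed below.

**Lemma 4.3.** *There is an even $k_0\le C\log m$, with $C$ independent of $m$, such that steps $1,\dots,k_0-1$ can be constructed in the plane with $a_k=0$, $\theta_k=\theta_1$ and $\theta_{k_0}=\theta/K$. With $a_{k_0}=0$, both $\lambda_{k_0-1}$ and $\lambda_{k_0}$ are at least $m^2$.*

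*Proof.* Let $\tilde\nu_k$ be $\nu_k$ rotated by $\pi/2$, and let $\psi_k$ be the oriented angle from $g_k$ to $\nu_k$. Apply Lemma 4.2 with $\vartheta=\theta_1$ and $w^0=0$. Choose the sign of $Z$ so that $w_k=\omega_k\tilde\nu_k$ with $\omega_k\psi_k>0$. Since $P_kd_{k+1}$ is a negative multiple of $w_k$, (4.2) gives $\omega_k\psi_{k+1}<0$. Also $|\omega_k|\ge\theta_1/2$ and $|\psi_k|,|\psi_{k+1}|\ge\beta\theta_1/4$.

By (4.5), the angle from $\nu_k$ to $\nu_{k+1}$ is $\varphi=\psi_{k+1}-\psi_k+O(\theta_1^3)$. Further,

$$V_k\tilde\nu_{k+1}=\big(\cos\varphi-(\tan\psi_k+\omega_k)\sin\varphi\big)\tilde\nu_k.$$

As long as $k+1<m$, (4.4) therefore gives

$$\log\frac{\lambda_{k+1}}{\lambda_k}\ge-\frac{\psi_{k+1}^2-\psi_k^2}{2}+(\psi_k-\psi_{k+1})\omega_k-O(\theta_1^4).$$

The first term telescopes, and the second is at least $\beta\theta_1^2/4$. Since $\lambda_1\ge\sqrt\mu\,\|V_0\tilde\nu_1\|\ge\sqrt\mu/2$, we obtain

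$$\lambda_k\ge\tfrac14\sqrt\mu\,\exp\big(\beta\theta_1^2(k-1)/8\big).$$

For large $\mu$, this justifies each use of Lemma 4.2. It also gives an even $k_0\le C\log m$ with $\lambda_{k_0-1}\ge2m^2$. At step $k_0-1$, use $\vartheta=\theta/K$ instead. Then $\|V_{k_0-1}\tilde\nu_{k_0}\|=1+O(\eta)$, so $\lambda_{k_0}\ge m^2$. ∎

**Transported vectors.** The pairs that created this eigenvalue are deleted after $m$ steps, so it must be renewed. To follow the matrices, we transport vectors $W_k,p_k\perp\nu_k$ by the rules

$$W_{k+1}=W_k-c_kb_k,\qquad c_k=\frac{\langle W_k,\nu_{k+1}\rangle}{\langle b_k,\nu_{k+1}\rangle},\qquad p_{k+1}=P_{k+1}V_k^Tp_k.$$

Then $W_{k+1},p_{k+1}\perp\nu_{k+1}$ and $V_kW_{k+1}=W_k$. Hence

$$\|W_{k+1}\|_{l,k+1}^2=\|W_k\|_{l,k}^2+c_k^2,\qquad \langle p_{k+1},W_{k+1}\rangle=\langle p_k,W_k\rangle.\tag{4.7}$$

Call $p_k$ *$l$-dominated* if $|\langle p_k,v\rangle|\le\|v\|_{l,k}$ for all $v\perp\nu_k$. By (4.4), transport preserves this property. It implies $\lambda_{l,k}\ge\|p_k\|$.

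The plan is to stretch a vector $W$ to length of order $\sqrt m$ and later to compress it. A matrix containing both operations assigns $W$ a bounded norm. Once the stretching has been deleted, the compression alone produces a large eigenvalue.

**The cycles.** Embed the plane in a larger space with further coordinate vectors $e_0,e_1,\dots$. For constants $\kappa,r,Q$ fixed below, put

$$J=2\lfloor m/8\rfloor,\qquad k_i=k_0+2iJ,\qquad R_+=r\sqrt m,\qquad R_-=\frac{\theta R_+}{16Q}.$$

Cycle $i\ge0$ consists of the steps $k_i\le k<k_{i+1}$, and it has two halves of $J$ steps each. We create $W^0=R_+e_0$ at time $k_0$, and $W^{i+1}=e_{i+1}$ at time $k_i$. During cycle $i$ we transport $W^i$ and $W^{i+1}$, with the following roles.

| Half of cycle $i$ | Active vector | Passive vector | Target for the active length | Sign |
|---|---|---|---|---|
| First | $W^{i+1}$ | $W^i$ | at least $R_+$ | $+$ |
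| Second | $W^i$ | $W^{i+1}$ | at most $R_-$ | $-$ |

Within a half, let $W=W^j$ be the active vector and $U$ the passive one. Put $e=e_j$, $R_k=\|W_k\|$ and

$$\chi_k=\min\{1,\ \theta\operatorname{dist}(k,k_0+J\mathbb Z)\}.$$

At step $k$ set

$$a_{k+1}=\kappa\chi_{k+1}\min\Big\{1,\frac1{\theta\sqrt mR_k}\Big\}\big(e-\langle e,\hat U_k\rangle\hat U_k\big).\tag{4.8}$$

In particular, $a_k=0$ at the beginning of every half.

For even $k$, put $\omega_k=\pm\kappa\min\{1,R_k\}$, with the sign from the table, until the target is first met at an even time. From that time to the end of the half, and for all odd $k$, put $\omega_k=0$. Choose $w_k$ by Lemma 4.2 with $w^0=\omega_k\hat W_k$, so that

$$\theta_k=\theta/K\quad(k\text{ even}),\qquad \theta_k=\theta\quad(k\text{ odd}).\tag{4.9}$$

**Lemma 4.4.** *The constants $\kappa,r,Q,\Theta$ can be chosen independently of $m$ so that, for large $m$, this construction continues for any number of steps and satisfies the hypotheses of Lemma 4.1.*

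*Proof.* Take $\kappa\le\eta/2$ small in terms of $\beta,\eta,\sigma'$. Put

$$D^2=\mu+C_2,\qquad Q=DK/\eta,\qquad r=\beta\kappa^2/1000,\qquad \Theta^2=32Q/r^2,$$

where $C_2$, depending only on $\beta$, is specified below. Note that

$$\theta\sqrt m=o(1),\qquad m^2\theta^3=o(1),\qquad R_-=o(1),\qquad \theta/R_-=o(1).$$

We prove the following by induction on $k\ge k_0$, for the vectors $W^j$ being transported.

(a) $R_-/2\le\|W_k^j\|\le2R_+$. The passive length is at least $R_+/2$. At the end of a half, the active length is within a factor $2$ of its target $R_\pm$.

(b) $\|\hat W_k^j-e_j\|\le1/10$.

(c) If $l$ is no later than the creation of $W^j$, then $\|W_k^j\|_{l,k}\le D$ for $j\ge1$, and $\|W_k^0\|_{l,k}\le D\sqrt m$.

(d) $\lambda_k\ge Q/\theta$. If $k<m$, then $\lambda_k\ge m^2/2$.

Until $W^j$ is created, $e_j$ is orthogonal to all vectors in the construction. Indeed, it is then an eigenvector of every $H_{l,k}$ with eigenvalue $\mu<\lambda_k^2$, so it is also orthogonal to the vector $Z$ of Lemma 4.2. In particular, at its creation $e_j\perp\nu_k$ and $\|e_j\|_{l,k}^2=\mu$.

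*One step.* Each $W^j$ is transported for at most $4J\le m$ steps, and $W^0$ only until time $k_1<m$. So (c) and (d) give

$$\|W_k^j\|_{l,k}\le\frac{\eta\theta}{K}\min\{\lambda_{k-1},\lambda_k\}\qquad\text{for }l=(k-m)_+\text{ and }l=(k+1-m)_+.$$

Since $|\omega_k|\le R_k$, Lemma 4.2 applies. By (4.6) and (2.4), both $\langle u_k,W_k^j\rangle$ and $\langle u_{k+1},W_k^j\rangle$ are $O(\theta)$.

Put $\bar t_k=t_k/\|g_k\|$. The vector $f_k=\hat g_k+\bar t_k(u_k+a_k)$ is parallel to $\nu_k$. The transport coefficient of $W^j$ is therefore

$$c_k=\frac{\langle W_k^j,f_{k+1}-f_k\rangle}{\langle b_k,f_{k+1}\rangle}=(1+O(\theta))\langle W_k^j,\bar t_{k+1}a_{k+1}-\bar t_ka_k\rangle+O(\theta^2)(1+\|W_k^j\|).\tag{4.10}$$

By (a), it follows that $c_k=O(\theta)\|W_k^j\|$.

For the passive vector, $\langle U_k,a_{k+1}\rangle=0$. Either $a_k=0$, or $\langle U_k,a_k\rangle=\langle U_k-U_{k-1},a_k\rangle=O(\theta)\|U_k\|$. Its coefficient is thus $O(\theta^2)\|U_k\|$, and

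$$U_{k+1}=U_k+O(\theta^2)\|U_k\|.\tag{4.11}$$

For the active vector, $b_k=\nu_k-\omega_k\hat W_k+O(\theta)$ gives

$$W_{k+1}=(1+\omega_kc_k/R_k)W_k-c_k\nu_k+O(\theta^2)R_k.\tag{4.12}$$

In particular, $R_{k+1}/R_k=1+O(\theta)$. By (4.8) and (4.11),

$$a_{k+1}-a_k=O(\kappa\theta).\tag{4.13}$$

*Proof of (c).* By (4.8), (4.10) and (a), both transport coefficients are $O(m^{-1/2})$. Here we use $\theta^2\sqrt m=o(m^{-1/2})$. Over at most $m$ steps, their squares sum to at most a constant $C_2$ depending only on $\beta$. Now apply (4.7).

*Proof of (b).* At the creation of $W^j$ we have $\langle e_j,\hat g_k\rangle=0$. By (4.5), $\langle e_j,\nu_k\rangle=O(m\theta^2+\theta)$ while $W^j$ is transported. By (4.11) and (4.12), $\langle e_j,\hat W_k^j\rangle$ changes by $O(m\theta^3+\theta^2)$ per step. It therefore remains $1-o(1)$.

*Proof of (a).* By (4.11), the passive length changes by a factor $1+o(1)$ over a half. For the active length, use $\nu_k\perp W_k$ and $|\omega_k|\le\min\{1,R_k\}$ in (4.10), (4.12) and (4.13). This gives

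$$\log\frac{R_{k+1}}{R_k}=\omega_k(\bar t_{k+1}-\bar t_k)\langle\hat W_k,a_{k+1}\rangle+O(\theta^2).\tag{4.14}$$

For even $k$, (4.2) and (4.9) give $\bar t_{k+1}-\bar t_k\ge\beta\theta/4$. So, by (b), at even times before the target is met,

$$\pm\log\frac{R_{k+2}}{R_k}\ge\frac{\beta\kappa^2}{8}\chi_{k+1}\Pi(R_k)-O(\theta^2),\qquad \Pi(R)=\min\Big\{\theta R,\ \theta,\ \frac1{\sqrt mR}\Big\}.$$

On $[R_-/2,2R_+]$, the function $\Pi$ is at least a constant multiple of $1/m$, so $\theta^2=o(\Pi)$ there. The increasing function

$$\Phi(R)=\sqrt mR+\frac{\log R}{\theta}-\frac1{\theta R}$$

satisfies $R\Phi'(R)\ge1/\Pi(R)$. Until the target is met, each double step with $\chi_{k+1}=1$ therefore moves $\Phi(R_k)$ in the required direction by at least $\beta\kappa^2/20$. A half contains $(1/8-o(1))m$ consecutive double steps of this kind. On the other hand,

$$\Phi(2R_+)-\Phi(R_-/2)\le\Big(2r+\frac{32Q}{r\Theta^2}+o(1)\Big)m=(3r+o(1))m,$$

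and $3r<\beta\kappa^2/160$. Hence the target is met within the half.

The target is overshot by a factor of at most $1+O(\theta)$. By (4.14), all movement in the wrong direction, and all movement after the target is met, amounts to a factor $e^{O(m\theta^2)}=1+o(1)$. This proves (a).

*Proof of (d).* Suppose that a transported vector $p_k$ is orthogonal to the active vector. Then $\langle b_k,p_k\rangle=O(\theta)\|p_k\|$. Since $\nu_{k+1}-\nu_k=O(\theta)$, it follows that

$$\|p_{k+1}\|\ge(1-O(\theta^2))\|p_k\|.\tag{4.15}$$

Over $m$ such steps, at most half the length is lost.

If $k<m$, start at time $k_0$ with the planar vector $p=\lambda_{k_0}\tilde\nu_{k_0}$, which is $0$-dominated. It is orthogonal to each $W^j$ at its creation, and remains so by (4.7). Thus $\lambda_k\ge m^2/2\ge Q/\theta$.

If $k\ge m$, put $l=k+1-m$ and $l'=\max\{l,k_0\}$. Choose $i\ge0$ with $|l'-k_i|\le J$. Then $\|W_{l'}^i\|\ge R_+/2$ and $k\ge k_{i+1}$.

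Let $p_{l'}$ have length $\sqrt\mu$ and point along the component of $W_{l'}^i$ orthogonal to $W_{l'}^{i+1}$. If $W^{i+1}$ has not yet been created, let it point along $W_{l'}^i$. This vector is $l$-dominated: either $l'=l$ and $H_{l,l}=\mu I$, or $p_{l'}=\sqrt\mu\,e_0$ and $H_{l,k_0}e_0=\mu e_0$.

By (b) and (4.7), its transport satisfies

$$\langle p,W^i\rangle\ge R_+/4,\qquad \langle p,W^j\rangle=0\quad(j>i).$$

At time $k_{i+1}$ we have $\|W^i\|\le2R_-$, so $\|p\|\ge R_+/(8R_-)=2Q/\theta$. From then on, every active vector has index greater than $i$. Thus (4.15) gives $\lambda_k\ge\|p_k\|\ge Q/\theta$. This completes the induction.

Finally, the numbers in Lemma 4.1(i) are $\theta_1,\theta_*,\theta,\theta/K$, so (i) holds for large $m$. Condition (ii) is trivial for $k<k_0$. For $k\ge k_0$, its left side is $O(\kappa\theta^2)$ by (4.13), whereas $\tau_k\ge\sigma'\beta^2\theta^2/(8K^2)$. So (ii) holds by the choice of $\kappa$. ∎

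We now return to the original scaling.

**Theorem 4.5.** *Let $\beta,\sigma,\delta\in(0,1)$ and $\varepsilon>0$. There are constants $\mu,C,m_0$, depending only on these numbers, with the following property. For all $m\ge m_0$ and $N\ge1$, there exist $n\le4+3N/m$, a point $x_0\in\mathbb R^n$ and a $\delta$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ such that Algorithm 1, applied to $F(x)=\mu(x+G(x))$, skips no update and satisfies*

$$\|F(x_k)\|\ge m^{-C}\exp\big(-Ck/m^{3/2}\big)\|F(x_0)\|>0\qquad(0\le k\le N).$$

*Proof.* We may assume $\delta\le(1-\beta)/4$. Carry out the construction up to step $N$ and apply Lemma 4.1. It uses the plane and at most $2+N/(2J)\le2+3N/m$ further coordinates.

We have $\|g_1\|\ge(1-\rho)\|g_0\|/2$. For $k\ge1$, (4.3) and (4.5) give $\|g_{k+1}\|\ge(1-8\theta_k^2)\|g_k\|$. The first $k_0\le C\log m$ steps therefore lose at most a fixed power of $m$. All later steps have $\theta_k^2\le\Theta^2m^{-3/2}$. ∎

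**Corollary 4.6.** *Let $\mu$ be as in Theorem 4.5, and fix $0<\mu_0\le(1-\delta)\mu$ and $L\ge(1+\delta)\mu$. Let $\mathcal N(m,\Delta)$ be the largest number of iterations that Algorithm 1 needs to reach $\|x_k-\bar x\|\le\Delta\|x_0-\bar x\|$, over all dimensions, all $F$ satisfying (1.2) and all $x_0$. There are $c,C>0$, independent of $m$ and $\Delta$, such that*

$$c\,m^{3/2}\log(1/\Delta)\le\mathcal N(m,\Delta)\le C\,m^{3/2}\log(1/\Delta)\qquad(m\ge m_0,\ \ 0<\Delta\le m^{-C}).$$

*Proof.* The upper bound follows from (3.4). The maps of Theorem 4.5 satisfy (1.2), so each has a unique zero $\bar x$, and

$$\frac{\|x_k-\bar x\|}{\|x_0-\bar x\|}\ge\frac{\mu_0}{L}\,\frac{\|F(x_k)\|}{\|F(x_0)\|}.$$

For $c$ small and $C$ large, the right side exceeds $\Delta$ for all $k\le N=\lceil c\,m^{3/2}\log(1/\Delta)\rceil$. ∎

## 5. Conclusions

For Lipschitz continuous, strongly monotone equations, the L-BFGS projection method with the $m$ most recent pairs converges linearly, and its worst-case iteration count grows like $m^{3/2}$. The exponential dependence suggested by the usual matrix bounds is therefore avoidable, but no rate uniform in $m$ and in the dimension exists, even for condition numbers close to one. On the equations of Theorem 4.5, the same method with a single pair needs only $O(\log(1/\Delta))$ iterations, by Theorem 3.5.

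The examples use a scale $\mu$ that is large in terms of the fixed parameters, and their dimension grows with the required accuracy. We have not shown that they can be chosen in a fixed dimension or as gradient maps. The latter question bears on the suggestion in [15] that the method is better suited to symmetric equations. We also do not know whether the power of $m$ in (3.3) is optimal.
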